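# A Tale of One Inequality: A Short Convergence Proof for the WC-Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task bilevel learning with a convex lower level is a special case of equality constrained multi-objective optimization (ECMO). Zhang et al. (2026) showed that their weighted-Chebyshev (WC) penalty algorithm for ECMO reduces the average squared KKT residual at the rate $\mathcal O(ST^{-1/2})$, for $S$ objectives and $T$ iterations. Their proof partitions the objectives at each iteration, treats complementarity in four cases, and tracks the epigraph variable along the run. We give a short, self-contained proof that needs none of these devices. It rests on one inequality, valid at every point of the domain, that bounds the KKT residual by the projected gradient step. The proof has explicit constants and dispenses with the original hypothesis that the penalty function is globally smooth. It also yields the stochastic version of the theorem, with batches of size $\mathcal O(T)$ instead of $\Theta(T^{5/4})$.

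## 1. Introduction

**1) Background and Motivation:** In multi-task bilevel learning (MTBL), several losses $f_s(x,y)$ are minimized while $y$ is required to minimize a lower-level function $g(x,\cdot)$. When $g(x,\cdot)$ is smooth and convex, this requirement is the equation $\nabla_y g=0$. The problem then takes the form

$$\min_{z\in\mathbb R^k}\ [f_1(z),\dots,f_S(z)]^\top\quad\text{s.t.}\quad h(z)=[h_1(z),\dots,h_q(z)]^\top=0. \tag{ECMO}$$

Zhang et al. (2026) scalarize (ECMO), introduce slack variables, and run projected gradient descent on a quadratic penalty. Their main result, Theorem 3, is the $\mathcal O(ST^{-1/2})$ rate for this method. Most of its proof follows the effect of the projection, case by case, through the blocks of the KKT system.

**2) Overview of Our Approach:** Our observation is that one need not know which slack variables are projected. Each multiplier of an objective is at least the corresponding coordinate of the gradient mapping $d$. The sum of these multipliers is also determined by $d$. A vector with a coordinatewise lower bound and a known sum is bounded, and the KKT estimate follows. Our contributions are these:

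- We prove the pointwise inequality $\|\mathcal K\|\le 2\|d\|+\Gamma/u$, where $\mathcal K$ is the KKT residual, $u$ is the penalty parameter and $\Gamma$ is an explicit constant (Lemma 1).
- We deduce the $\mathcal O(ST^{-1/2})$ rate by one telescoping sum, for the same algorithm, metric and multipliers (Theorem 1). The required curvature bound is proved rather than assumed.
- We obtain the stochastic rate from the same inequalities and one use of Markov's inequality (Theorem 2).

Section 2 discusses earlier work and Section 3 recalls the convergence metric. Section 4 states the results, Section 5 specializes them to MTBL, and Section 6 concludes. Appendix A contains the entire deterministic proof. Appendix B treats sampling, and Appendix C gives two examples concerning the hypotheses.

## 2. Related Work

Two lines of work bear on our argument.

**1) Analysis of the WC-Penalty Algorithm:** The closest work is Zhang et al. (2026, Appendices D.2 and D.3), and we know of no other proof of their theorem. We keep their overall plan of combining descent with a multiplier bound. The choice of multipliers, the formulas (3) below, and the singular-value estimate for the equality multipliers are also theirs. We use none of their results as a black box. Remark 2 lists the steps that we replace.

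**2) Quadratic Penalty Methods:** Converting stationarity of a penalty function into feasibility through a regularity condition is standard (Lin et al., 2022; Alacaoglu and Wright, 2024; Goyens and Grapiglia, 2026; Curtis et al., 2026). However, these analyses assume regularity of the whole constraint system, together with bounded domains, sublevel sets or function values. Here regularity is needed for $h$ only, and none of these boundedness conditions is imposed. A transfer from slack residuals to KKT residuals appears in Lu and Yi (2026, Lemma 11).

Our remaining tools are also known. The gradient mapping and its descent property are found in Nesterov (2004) and Ghadimi et al. (2016). Our multiplier bound is in the spirit of Gauvin (1977). Controlling curvature by induction on a sublevel set follows Li et al. (2023), and Goyens and Grapiglia (2026) derive smoothness constants for penalty functions on compact sets.

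## 3. ECMO: The KKT System and the Convergence Metric

Fix a preference vector $\lambda\in\Delta_S^{++}$, meaning that $\lambda_s>0$ and $\sum_s\lambda_s=1$. The WC scalarization of (ECMO) minimizes $\rho$ subject to $h(z)=0$ and $\lambda_sf_s(z)\le\rho$ for all $s\in[S]$. We write $\|\cdot\|$ for the Euclidean norm and $\nabla h$ for the matrix with columns $\nabla h_i$.

**Definition 1 (KKT System; Zhang et al., 2026).** For $\omega\in\mathbb R^S$ and $\nu\in\mathbb R^q$, let

$$\mathcal K(\rho,z,\omega,\nu,\lambda)=\begin{pmatrix}\sum_s\omega_s-1\\ \sum_s\omega_s\lambda_s\nabla f_s(z)+\nabla h(z)\nu\\ h(z)\\ [\min\{\omega_s,\ \rho-\lambda_sf_s(z)\}]_{s\in[S]}\end{pmatrix}. \tag{1}$$

A point $z$ is *$\epsilon$-Pareto stationary* if $\|\mathcal K\|^2\le\epsilon$ for some $\rho,\omega,\nu,\lambda$.

## 4. Convergence of the WC-Penalty Algorithm

We first recall the algorithm and then state its guarantee. The proofs are in Appendix A.

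### 4.1 The Algorithm

Let $\theta=(\rho,z,\delta)$ range over $\mathcal C=\mathbb R\times\mathbb R^k\times\mathbb R_+^S$. As in the original theorem, the two penalty parameters are equal, $u=v$. Define

$$c_s(\theta)=\lambda_sf_s(z)+\delta_s-\rho,\qquad r=(h,c),\qquad P(\theta)=\rho+\frac u2\|r(\theta)\|^2. \tag{2}$$

**Algorithm 1 (WC-Penalty).** Start from $\theta_0\in\mathcal C$ with $\rho_0\ge0$. For $t=0,\dots,T-1$, set $\theta_{t+1}=\mathcal P_{\mathcal C}(\theta_t-\eta\nabla P(\theta_t))$, where $\mathcal P_{\mathcal C}$ is the projection onto $\mathcal C$.

The multipliers attached to $\theta$ are $\omega=uc(\theta)$ and $\nu=uh(z)$. We write $\mathcal K(\theta)$ for (1) with this choice. The *gradient mapping* is

$$d(\theta)=\frac{\theta-\mathcal P_{\mathcal C}(\theta-\eta\nabla P(\theta))}{\eta}.$$

The projection acts only on $\delta$, and $\nabla_\delta P=\omega$. So the blocks $d_\rho$, $d_z$ and $d_\delta=(d_1,\dots,d_S)$ are

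$$d_\rho=1-\sum_s\omega_s,\qquad d_z=\sum_s\omega_s\lambda_s\nabla f_s+\nabla h\,\nu,\qquad d_s=\min\{\omega_s,\delta_s/\eta\}. \tag{3}$$

### 4.2 Convergence Analysis

**Assumption 1 (Smoothness).** Every $f_s$ and $h_i$ is $M$-Lipschitz on $\mathbb R^k$ and has an $L$-Lipschitz gradient. Every $f_s$ is positive.

**Assumption 2 (Regularity).** There is $\sigma>0$ such that $\|\nabla h(z)\nu\|\ge\sigma\|\nu\|$ for all $z$ and $\nu$.

Both are standing conditions in Zhang et al. (2026, Section 4.2). They state the bound $\sigma$ as a consequence of the linear independence constraint qualification (LICQ), and it is the only form in which their proof uses LICQ. It has to be read as a hypothesis, because the rate fails under pointwise LICQ alone (Example 1).

We use the constants

$$\Gamma=1+\frac{1+M}{\sigma},\qquad D=1+\rho_0+\frac12\|r(\theta_0)\|^2,\qquad \ell=A^2+3B\sqrt D,$$

where $A^2=(q+1)M^2+S+1$ and $B=\sqrt{q+1}\,L$. The notation $\mathcal O(\cdot)$ hides only $M$, $L$, $\sigma$, $q$, $\rho_0$, $\|h(z_0)\|$ and $\max_s|c_s(\theta_0)|$. Thus $D=\mathcal O(S)$ and $\ell=\mathcal O(S)$.

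**Lemma 1 (Pointwise KKT Bound).** *Under Assumptions 1 and 2, let $u\ge3\Gamma\sqrt S$ and $0<\eta\le1$. Then every $\theta\in\mathcal C$ satisfies*

$$\|\mathcal K(\theta)\|\le2\|d(\theta)\|+\Gamma/u. \tag{4}$$

**Theorem 1 (Finite-Time Rate of Algorithm 1).** *Under Assumptions 1 and 2, let $\lambda\in\Delta_S^{++}$, $u=v\ge3\Gamma\sqrt S$ and $0<\eta\le1/(\ell u)$. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\|\mathcal K(\theta_t)\|^2\le\frac{16uD}{\eta T}+\frac{2\Gamma^2}{u^2}. \tag{5}$$

*In particular, take $u=v=aT^{1/4}$ and $\eta=bT^{-1/4}$, with $a,b>0$ and $ab\ell\le1$. Once $aT^{1/4}\ge3\Gamma\sqrt S$, the bound is $(16aD/b+2\Gamma^2/a^2)\,T^{-1/2}$. For $a=S^{-1/2}$ and $b=\sqrt S/\ell$, it equals*

$$\Big(\frac{16\ell D}{S}+2\Gamma^2S\Big)T^{-1/2}=\mathcal O(S/T^{1/2}).$$

**Corollary 1.** *As $\epsilon\to0$, Algorithm 1 produces an $\epsilon$-Pareto stationary iterate using $\mathcal O(S^2\epsilon^{-2})$ evaluations of each $\nabla f_s$ and each $\nabla h_i$.*

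**Remark 1.** Theorem 1 contains Theorem 3 of Zhang et al. (2026). Their proof likewise requires $u$ to be at least of order $\sqrt S$. They assume in addition that $P$ is $L_P$-smooth, and they take $\eta\le1/L_P$. Our bound (5) holds under that step-size rule too: the descent lemma then gives (9) below, $L_P\ge u$ gives $\eta\le1$, and the rest is unchanged. We avoid this assumption because it holds on all of $\mathcal C$ only if every objective is constant (Example 2).

**Remark 2.** The table shows where the proof becomes simpler.

| Task | Zhang et al. (2026), Appendix D.2 | This paper |
|---|---|---|
| Bounding $\omega$ | Separate estimates on two time-dependent index sets | Sum $\lvert\omega_s\rvert\le\omega_s+2\lvert d_s\rvert$ over $s$ |
| Complementarity | Four cases, one of which reuses the index-set estimate | The minimum is Lipschitz and monotone |
| Lower bound on $P$ | Argument along the sequence $\rho_t$ | $\rho\ge-\lVert r\rVert$ on $\mathcal C$ |
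| Curvature of $P$ | Assumed | Expand a square |

## 5. Back to MTBL

For MTBL, take $z=(x,y)$ and $h=\nabla_yg$. Assumption 2 then concerns the matrix obtained by stacking $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$, so $\nabla^2_{yy}g$ itself may be singular. Theorem 1 applies unchanged. Since $h$ is a block of $\mathcal K$, (5) also bounds the average lower-level residual $\|\nabla_yg(x_t,y_t)\|^2$.

## 6. Concluding Remarks

The convergence theorem for the WC-Penalty algorithm reduces to inequality (4) and the usual descent argument. Because (4) does not refer to the iterates, it turns any bound on the gradient mapping into a KKT bound. Appendix B uses this to handle sampling without revisiting the KKT system.

## References

- Alacaoglu, A. and Wright, S. J. (2024). Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. *AISTATS*. arXiv:2311.00678.
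- Curtis, F. E., Guo, L., and Robinson, D. P. (2026). A stochastic quadratic penalty method for constrained optimization. arXiv:2612.33247.
- Gauvin, J. (1977). A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. *Mathematical Programming* 12, 136–138.
- Ghadimi, S., Lan, G., and Zhang, H. (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming* 155, 267–305.
- Goyens, F. and Grapiglia, G. N. (2026). Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134.
- Li, H., Qian, J., Tian, Y., Rakhlin, A., and Jadbabaie, A. (2023). Convex and non-convex optimization under generalized smoothness. *NeurIPS*. arXiv:2306.01264.
- Lin, Q., Ma, R., and Xu, Y. (2022). Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Computational Optimization and Applications* 82, 175–224.
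- Lu, C. and Yi, H. (2026). Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Zhang, Z., Oh, M. S., Qin, Z., Li, J., Zhang, X., and Liu, J. (2026). A tale of two problems: Multi-task bilevel learning meets equality constrained multi-objective optimization. *ICML*. arXiv:2605.09094.

# Appendix

## A. Proofs for Section 4

### A.1 Proof of Lemma 1

**Step A: KKT System.** Since $\rho-\lambda_sf_s=\delta_s-c_s$, formulas (1) and (3) give

$$\mathcal K=\big(-d_\rho,\ d_z,\ h,\ [\min\{\omega_s,\delta_s-c_s\}]_{s\in[S]}\big).$$

The function $\tau\mapsto|\min\{\omega_s,\tau\}|$ is 1-Lipschitz on $\mathbb R$ and nondecreasing on $[0,\infty)$. As $0\le\delta_s\le\delta_s/\eta$,

$$|\min\{\omega_s,\delta_s-c_s\}|\le|\min\{\omega_s,\delta_s/\eta\}|+|c_s|=|d_s|+|c_s|.$$

So, entry by entry, $|\mathcal K|\le(|d_\rho|,|d_z|,0,|d_\delta|)+(0,0,|h|,|c|)$. Hence

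$$\|\mathcal K\|\le\|d\|+\|r\|. \tag{6}$$

**Step B: Multipliers.** Since $\omega_s\ge d_s$, we have $|\omega_s|\le(\omega_s-d_s)+|d_s|\le\omega_s+2|d_s|$. Summing over $s$ and using (3),

$$\|\omega\|_1\le1-d_\rho+2\|d_\delta\|_1\le1+3\sqrt S\,\|d\|=:W.$$

Assumption 2 and the formula for $d_z$ give $\sigma\|\nu\|\le\|d_z\|+M\|\omega\|_1\le(1+M)W$. Therefore, as $u\ge3\Gamma\sqrt S$,

$$u\|r\|\le\|\nu\|+\|\omega\|_1\le\Gamma W\le\Gamma+u\|d\|.$$

Together with (6), this proves (4). $\square$

### A.2 Proof of Theorem 1

The parameter conditions imply $u\ge1$ and $\eta\le1$. Put $V=P+1/u$, so that $V(\theta_0)\le uD$.

**Step A: Lower Bound.** On $\mathcal C$ we have $\rho=\lambda_1f_1+\delta_1-c_1\ge-\|r\|$. Hence

$$V\ge\frac u2\|r\|^2-\|r\|+\frac1u\ge\frac u4\|r\|^2\ge0. \tag{7}$$

**Step B: Descent.** Let $J$ be the Jacobian of $r$. For any $\Delta=(\Delta_\rho,\Delta_z,\Delta_\delta)$, Assumption 1 and $\sum_s\lambda_s^2\le1$ give

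$$\|J\Delta\|\le\sqrt{q+1}\,M\|\Delta_z\|+\|\Delta_\delta\|+\sqrt S\,|\Delta_\rho|\le A\|\Delta\|. \tag{8}$$

So the increment $e=r(\theta+\Delta)-r(\theta)$ satisfies $\|e\|\le A\|\Delta\|$. Taylor's formula in each coordinate gives $\|e-J\Delta\|\le\frac B2\|\Delta\|^2$. Expanding the square in (2), with $r$, $J$ and $\nabla P$ evaluated at $\theta$,

$$\begin{aligned}V(\theta+\Delta)-V(\theta)&=\langle\nabla P,\Delta\rangle+u\langle r,e-J\Delta\rangle+\frac u2\|e\|^2\\&\le\langle\nabla P,\Delta\rangle+\frac u2\big(B\|r\|+A^2\big)\|\Delta\|^2.\end{aligned}$$

Suppose that $\theta\in\mathcal C$ and $V(\theta)\le2uD$. Then $\|r\|\le3\sqrt D$ by (7). Since $u\ell\le1/\eta$, we obtain

$$V(\theta+\Delta)-V(\theta)\le m(\Delta):=\langle\nabla P,\Delta\rangle+\frac{\|\Delta\|^2}{2\eta}. \tag{9}$$

Moreover, $\langle\nabla P-d,d\rangle=\sum_s(\omega_s-d_s)d_s\ge0$, because $\omega_s\ne d_s$ forces $\omega_s>d_s\ge0$. Thus

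$$m(-\eta d)\le-\frac\eta2\|d\|^2. \tag{10}$$

**Step C: Summation.** By (9), (10) and induction, $V(\theta_{t+1})\le V(\theta_t)-\frac\eta2\|d(\theta_t)\|^2\le uD$ for all $t$. Telescoping and using $V\ge0$ gives

$$\sum_{t=0}^{T-1}\|d(\theta_t)\|^2\le\frac{2uD}{\eta}.$$

Lemma 1 gives $\|\mathcal K\|^2\le8\|d\|^2+2\Gamma^2/u^2$, and (5) follows. The remaining claims are substitutions into (5). $\square$

### A.3 Proof of Corollary 1

With $a=S^{-1/2}$ and $b=\sqrt S/\ell$, Theorem 1 applies for $T\ge(3\Gamma S)^4$. Some iterate has squared residual at most the average, and each iteration evaluates each gradient once. So $T=\mathcal O(S^2\epsilon^{-2})$ suffices for $\epsilon\le1/S$. $\square$

The range extends to all $\epsilon\le1$ if we start from $\rho_0=\max_s\lambda_sf_s(z_0)$ and $\delta_{0,s}=\rho_0-\lambda_sf_s(z_0)$. Then $D=\mathcal O(1)$, and the choice $a=1$, $b=1/\ell$ gives the bound $\mathcal O(S/T^{1/2})$ for all $T\ge81\Gamma^4S^2$.

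## B. The Stochastic Algorithm

Now let $f_s$ and $h_i$ be expectations. At iteration $t$, each function and its gradient are averaged over a fresh batch of at least $n$ independent samples. This gives estimates $\hat r$ and $\hat J$ of $r$ and $J$. The stochastic WC-Penalty algorithm is Algorithm 1 with $\nabla P$ replaced by $(1,0,0)+u\hat J^\top\hat r$. The metric $\mathcal K(\theta_t)$ is still defined with the exact functions.

**Assumption 3 (Sampling).** Sampled values of $f_s$ and $h_i$ are unbiased, with variances at most $\sigma_f^2$ and $\sigma_h^2$. Sampled gradients are unbiased and have norm at most $M$.

Zhang et al. (2026) state the condition on values. They use the condition on gradients in Step A.2 of their stochastic proof.

**Theorem 2 (Stochastic Rate).** *Under Assumptions 1–3, choose $u$, $v$ and $\eta$ as in Theorem 1. Let $\kappa\in(0,1)$, $N=2(8+\sigma_f^2+q\sigma_h^2)$ and $n\ge NT/\kappa$. Then, with probability at least $1-\kappa$, (5) holds with $32$ in place of $16$.*

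Batches of size $\Theta(T^{5/4})$ meet this requirement for large $T$, so this recovers Theorem 5 of Zhang et al. (2026).

*Proof.* **Step A: Gradient Error.** The error at iteration $t$ is

$$\varepsilon_t=u\hat J^\top(\hat r-r)+u(\hat J-J)^\top r.$$

The bound (8) also holds for $\hat J$. Conditionally on the past,

$$\mathbb E\|\hat r-r\|^2\le\frac{\sigma_f^2+q\sigma_h^2}{n},\qquad\mathbb E\|\hat J-J\|_F^2\le\frac{A^2}{n}.$$

If $V(\theta_t)\le2uD$, then $\|r\|^2\le8D$ by (7). Using $\eta uA^2\le1$ and $D\ge1$, we get

$$\eta\,\mathbb E\|\varepsilon_t\|^2\le\frac{2\eta u^2A^2(\sigma_f^2+q\sigma_h^2+8D)}{n}\le\frac{uDN}{n}\le\frac{\kappa uD}{T}.$$

Let $X=\eta\sum_{t<T}\|\varepsilon_t\|^2\,\mathbf 1\{V(\theta_t)\le2uD\}$. By Markov's inequality, $X\le uD$ with probability at least $1-\kappa$.

**Step B: Descent.** Write $d=d(\theta_t)$. The step $\Delta=\theta_{t+1}-\theta_t$ minimizes $m(\cdot)+\langle\varepsilon_t,\cdot\rangle$ over $\mathcal C-\theta_t$, a set that contains $-\eta d$. Also $\|\Delta+\eta d\|\le\eta\|\varepsilon_t\|$, since the projection is nonexpansive. If $V(\theta_t)\le2uD$, then (9) and (10) give

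$$V(\theta_{t+1})-V(\theta_t)\le m(\Delta)\le m(-\eta d)-\langle\varepsilon_t,\Delta+\eta d\rangle\le-\frac\eta2\|d\|^2+\eta\|\varepsilon_t\|^2.$$

**Step C: Summation.** On the event $X\le uD$, induction on $t\le T$ yields

$$V(\theta_t)+\frac\eta2\sum_{j<t}\|d(\theta_j)\|^2\le V(\theta_0)+X\le2uD.$$

Hence $\sum_{t<T}\|d(\theta_t)\|^2\le4uD/\eta$, and Lemma 1 finishes the proof. $\square$

## C. Examples Concerning the Hypotheses

These examples are not used in the proofs. They explain why the hypotheses are stated as they are.

**Example 1 (Pointwise LICQ is not enough).** Let $S=q=1$, $z=(x,y,w)$ and $\varphi(x)=\log(1+e^x)$. Put

$$f_1(z)=\varphi(w),\qquad h(z)=\varphi(x)+\cos y.$$

Assumption 1 holds, and $h$ vanishes at $(\log(e-1),\pi,0)$. Since $\varphi'>0$, the gradients $\nabla f_1$ and $\nabla h$ are linearly independent everywhere. However, $\partial_yP=0$ on the plane $y=0$, so a run started there never leaves it. Thus $\|\mathcal K(\theta_t)\|\ge h(z_t)>1$ for all $t$ and all $u,\eta$.

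**Example 2 (Global smoothness of $P$ is degenerate).** Suppose that $\nabla P$ is Lipschitz on $\mathcal C$. Take two points $(\rho,z,\delta)$ and $(\rho,z',\delta)$, and increase $\delta_s$ by $\tau\ge0$ in both. Their distance is unchanged, while the difference of their $z$-gradients changes by $\tau u\lambda_s(\nabla f_s(z)-\nabla f_s(z'))$. Letting $\tau\to\infty$ shows that $\nabla f_s$ is constant. A positive affine function on $\mathbb R^k$ is constant, so every $f_s$ is constant.

By contrast, Assumptions 1 and 2 hold for $f_s(z)=\sqrt{1+\|z-p_s\|^2}$, with arbitrary points $p_s$, and any affine $h$ of rank $q$.
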